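\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\tol}{\mathcal T}

\title[Carbon tax risk and abatement]{When does carbon tax risk discourage investment in emission abatement?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a risk-neutral producer who pays a random carbon tax and builds abatement capital by irreversible investment with quadratic transaction costs. This is the model of Colaneri, Frey and K\"ock without noise in the capital stock. Their experiments suggest that tax risk lowers investment, and we prove a distribution-free version of this finding. Suppose that output is fixed, that capital does not depreciate, and that the tolerance $-c'/c''$ of the emission function $c$ is nonincreasing and concave. Then every mean-preserving increase in the risk of the tax process weakly lowers the current investment rate. Neither the monotonicity of the tolerance nor the absence of depreciation can be dropped. With depreciation, the comparison with the mean tax survives for monotone Markov chains and concave marginal abatement. For cumulative emissions the answer is different. For a quadratic filter technology without discounting, depreciation or residual value, we characterize the constant taxes that give lower expected emissions than every random tax with the same mean. If investment under the constant tax lasts for at least a third of the horizon, the condition is that this tax eventually removes a share of emissions above a universal threshold of about $93.8\%$. Finally, at fixed output and without rebate, worst-case tax uncertainty raises investment, but it has no effect if the mean of the tax is known.

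\medskip\noindent
\textbf{Keywords}: Carbon taxes, Irreversible investment, Adjustment costs, Increasing risk, Forward-backward equations.
\end{abstract}

\maketitle

\section{Introduction}

Abatement equipment is paid for today and earns its return through carbon taxes that future governments will set. It is widely believed that the resulting risk holds back investment, so that a government should prefer a deterministic tax to a random one with the same mean. Colaneri, Frey and K\"ock \cite{CFK} examine this belief for an electricity producer whose investment is divisible, irreversible and subject to transaction costs. In numerical experiments with two-state Markov chains they find that risk typically lowers investment and raises emissions. For a producer who plays a game against a worst-case tax they find that more uncertainty raises investment.

These experiments leave open how much depends on the chosen tax model. The question matters because the law of future climate policy cannot be estimated with any confidence. The answer is also not evident. The marginal return on capital is linear in the tax, so risk has no direct effect. It acts only through the producer's own future reaction, which is the solution of a constrained forward-backward equation. In this paper we determine the sign of the effect without solving that equation. Throughout, the capital stock carries no exogenous noise.

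Our main result, Theorem~\ref{thm:main}, concerns current investment. Assume that output is fixed, that capital does not depreciate, and that the tolerance of the technology is nonincreasing and concave. Then adding any mean-zero risk to any tax process weakly lowers the current investment rate. The tax is an arbitrary bounded nonnegative process in an arbitrary filtration, and the benchmark may itself be random. In particular, at every date the producer invests at most what she would invest if her forecast of the tax were certain. The condition on the technology holds for the quadratic filter and for the two-technology cost function of \cite{CFK}. It is close to necessary: among technologies with concave tolerance, the result holds for all parameters if and only if the tolerance is nonincreasing (Proposition~\ref{prop:limits}). With depreciation the distribution-free statement is false. We recover the comparison with the mean tax for stochastically monotone Markov chains, which include those of \cite{CFK}, when marginal abatement is concave (Theorem~\ref{thm:markov}).

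Our second result concerns emissions. In the setting of Theorem~\ref{thm:main}, risk raises expected emissions at every date up to which the producer is sure to keep investing. Once she may stop, risk can work the other way, because capital installed under high taxes stays in place. Theorem~\ref{thm:emissions} resolves this trade-off exactly for the filter technology with a constant mean tax and no discounting, depreciation or residual value. A sufficiently high constant tax beats every random tax with the same mean. A constant tax that removes less than about $93.8\%$ of emissions is always beaten by a lottery between two tax paths. Thus the belief described above is right for current investment, but for cumulative emissions it holds in this model only for very ambitious policies.

Finally we reconcile risk and uncertainty at fixed output. Without a rebate, the worst-case game of \cite{CFK} raises capital at all dates. The effect disappears when the opponent has to preserve the mean of the tax (Proposition~\ref{prop:game}).

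The paper is structured as follows. Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} sets up the model and Section~\ref{sec:examples} gives examples. Section~\ref{sec:risk} treats tax risk, Section~\ref{sec:game} tax uncertainty, and Section~\ref{sec:emissions} cumulative emissions. Section~\ref{sec:conclusion} concludes. Two technical proofs are in the appendix.

\subsection{Literature review}\label{sec:lit}

The sign of the relation between risk and investment is an old question. With convex adjustment costs and constant returns, the shadow price of capital does not depend on the capital stock. The sign then follows from the curvature of marginal profit in the shock; see Hartman \cite{Hartman}, Abel \cite{Abel}, and Abel and Eberly \cite{AE97}. With irreversibility and no convex costs, the problem reduces to optimal stopping and risk raises the hurdle for investment; see Bernanke \cite{Bernanke}, Pindyck \cite{Pindyck}, and, for general shock processes, Riedel and Su \cite{RS}. Abel and Eberly \cite{AE99} show that expected long-run capital may nevertheless rise, which they call the hangover effect. Hassett and Metcalf \cite{HM} find that random tax policy can encourage investment.

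Our model combines convex costs, irreversibility and decreasing returns, so neither reduction is available. The closest earlier works are Caballero \cite{Caballero}, who studies the interplay of these features in a two-period model, and Bond, S\"oderbom and Wu \cite{BSW}, who find by simulation that risk lowers expected capital under quadratic costs. We know of no earlier distribution-free result for this combination. Dekel, Quah and Sinander \cite{DQS} give comparative statics with adjustment costs for shifts in the level of a parameter. In climate policy, Fuss et al.\ \cite{Fuss} use a real options model, and Choi, Schlom and Zhu \cite{CSZ} study how much certainty a principal should offer to induce a single indivisible investment.

Our main theorem is similar in spirit to the concavity of the consumption function due to Carroll and Kimball \cite{CK}. Concave tolerance is the classical condition for the concavity of quasi-arithmetic means \cite[Theorem 106]{HLP}. Lemma~\ref{lem:comparison} is a variant of known comparison results for scalar forward-backward equations \cite{MY}. In Section~\ref{sec:emissions} we eliminate the tax by partial integration, as is done with transfers in mechanism design \cite{Myerson}.

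\section{The optimization problem of the producer}\label{sec:model}

\subsection{The model}
Fix a horizon $T<\infty$ and a filtration $\mathbb F=(\F_t)$ satisfying the usual conditions. The $\sigma$-field $\F_0$ need not be trivial. A \emph{tax} is a bounded, nonnegative, progressively measurable process $\tau$. The producer chooses a progressively measurable investment rate $\gamma\ge0$ with $\E\int_0^T\gamma_t^2\ud t<\infty$. Her capital follows
\[
\dot X_t=\gamma_t-\delta X_t,\qquad X_0=x_0\ge0,
\]
and she maximizes
\begin{equation}\label{eq:J}
J(\gamma)=\E\Big[\int_0^T e^{-rt}\big(\Pi_t(X_t)-\gamma_t-\kappa\gamma_t^2\big)\ud t+e^{-rT}hX_T\Big].
\end{equation}
Here $r,\delta\ge0$, $\kappa>0$, and $h\in[0,1]$ is the residual value of a unit of capital. The marginal profit $R_t(x)=\Pi_t'(x)$ is bounded, nonnegative and progressively measurable, and it is continuous and nonincreasing in $x\ge0$.

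Our leading case is \emph{fixed output}. The producer then emits at the rate $c(X_t)$, so that
\[
\Pi_t(x)=-\tau_tc(x),\qquad R_t(x)=\tau_tm(x),\qquad m:=-c'.
\]
We assume that $c\ge0$ is convex, nonincreasing and $C^1$. Let $x^*=\inf\{x:m(x)=0\}\in(x_0,\infty]$. We assume that the \emph{marginal abatement} $m$ is $C^2$ with $m'<0$ on $[0,x^*)$. If $h=1$ we also assume that $m$ is Lipschitz. The \emph{tolerance} of the technology is
\[
\tol=-c'/c''=-m/m'\qquad\text{on }[0,x^*).
\]

\subsection{Optimality and comparison}
Put $\rho=r+\delta$ and $g(p)=(p-1)^+/(2\kappa)$.

\begin{lemma}\label{lem:foc}
There is a unique optimal strategy. A strategy is optimal if and only if $\gamma=g(p)$, where the shadow price $p$ is the c\`adl\`ag process
\begin{equation}\label{eq:p}
p_t=\E\Big[\int_t^Te^{-\rho(s-t)}R_s(X_s)\ud s+e^{-\rho(T-t)}h\,\Big|\,\F_t\Big].
\end{equation}
For fixed output and $\delta=0$, the optimal $X$ stays in a deterministic compact subset of $[0,x^*)$.
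\end{lemma}

\begin{proof}
The functional $J$ is continuous and strongly concave on a closed convex cone in a Hilbert space. By Fubini's theorem its derivative in a direction $\eta$ is $\E\int_0^Te^{-rt}(p_t-1-2\kappa\gamma_t)\eta_t\ud t$. This gives the first two claims and shows that $p$, $\gamma$ and $X$ are bounded.

If $\delta=0$, then $X$ is nondecreasing and $p_t\le h+T\|\tau\|_\infty m(X_t)$. For $h<1$, investment therefore stops once $m(X)$ falls below a positive constant. For $h=1$ we have $\dot X\le Cm(X)$, and Gronwall's lemma keeps $X$ away from a finite $x^*$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $(x,\pi)$ and $(\bar x,\bar\pi)$ be bounded adapted processes, with $x,\bar x\ge0$ absolutely continuous and $\pi,\bar\pi$ c\`adl\`ag. Suppose that $\pi_T\le\bar\pi_T$, that
\[
\xi:=\dot x+\delta x-g(\pi)\ge0,\qquad \dot{\bar x}+\delta\bar x=g(\bar\pi),
\]
and that $e^{-\rho t}(\pi_t-\bar\pi_t)+\int_0^te^{-\rho s}(R_s(x_s)-R_s(\bar x_s))\ud s$ is a submartingale. Then for every $t$, almost surely,
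\[
x_t\ge\bar x_t\ \Longrightarrow\ \pi_t\le\bar\pi_t,\qquad\text{and}\qquad
(x_t-\bar x_t)^+\le(x_0-\bar x_0)^++\int_0^t\xi_s\ud s.
\]
\end{lemma}

\begin{proof}
Let $A=\{x_t\ge\bar x_t,\ \pi_t>\bar\pi_t\}$ and $\sigma=\inf\{s\ge t:\pi_s\le\bar\pi_s\}\le T$. On $A$ the process $e^{\delta s}(x_s-\bar x_s)$ is nondecreasing on $[t,\sigma]$, so $R_s(x_s)\le R_s(\bar x_s)$ there. Also $\pi_\sigma\le\bar\pi_\sigma$. Optional stopping gives $\E[1_A(\pi_t-\bar\pi_t)]\le0$, so $A$ is a null set. It follows that $\dot x-\dot{\bar x}\le\xi$ almost everywhere on $\{x>\bar x\}$, which gives the second claim.
\end{proof}

\begin{corollary}\label{cor:mono}
\begin{enumerate}
\item[(i)] Let $(X,p)$ and $(X',p')$ be optimal for marginal profits $R\ge R'$. If $X_0'\le X_0$, then $X'\le X$. If $X_0'\ge X_0$, then $p_0'\le p_0$.
\item[(ii)] Let output be fixed and $r=0$. For two deterministic taxes and the same initial capital, $\|X-X'\|_\infty\le C\|\tau-\tau'\|_\infty$. The same estimate holds for $p-p'$ if $m$ is Lipschitz on the range of $X$ and $X'$.
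\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma~\ref{lem:comparison} to $(x,\pi)=(X',p')$ and $(\bar x,\bar\pi)=(X,p)$. For (ii), write $\Delta$ for differences. The product $\Delta X\Delta p$ vanishes at $0$ and at $T$. Differentiating it gives
\[
2\kappa\int_0^T(\Delta\gamma)^2\ud t\le\int_0^T\Delta\gamma\,\Delta p\ud t=\int_0^T\Delta X\,\Delta(\tau m(X))\ud t\le m(0)T\|\Delta X\|_\infty\|\Delta\tau\|_\infty.
\]
Now use $\|\Delta X\|_\infty^2\le T\int_0^T(\Delta\gamma)^2\ud t$ and \eqref{eq:p}.
\end{proof}

\section{Abatement technologies: examples}\label{sec:examples}

Our main result rests on the following condition.

\begin{ass}\label{ass:tol}
The tolerance $\tol$ is nonincreasing and concave on $[0,x^*)$.
\end{ass}

Monotonicity of $\tol$ means that $m$ is log-concave. The assumption holds for $c(x)=e^{-\alpha x}$ and for $c(x)=((x^*-x)^+)^{1+\alpha}$ with $\alpha>0$, since $\tol$ is then affine and nonincreasing. It fails for $c(x)=(1+x)^{-\alpha}$.

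\subsection{The filter technology}\label{sec:filter}
The quadratic emission function of \cite[Section 6.1]{CFK}, held constant beyond full abatement, is
\[
c(x)=\tfrac\beta2\big((x^*-x)^+\big)^2.
\]
Here $\tol(x)=x^*-x$, and $m$ is linear on $[0,x^*]$.

\subsection{Two technologies}\label{sec:two}
In \cite[Section 6.2]{CFK} green capital replaces brown production. We omit the entry cost and the rebate. Producing $q$ units then costs $(c_b+e_b\tau)((q-p_gx)^+)^{3/2}$. This fits our framework with $c(x)=((q-p_gx)^+)^{3/2}$ and the effective tax $c_b+e_b\tau$, which we again denote by $\tau$. We have $\tol(x)=2(x^*-x)$, and $m$ is concave on $[0,x^*]$.

Suppose instead that output is chosen optimally in $[0,q]$ and sold at a constant price $p^e$. Maximizing over brown output in $[0,q-p_gx]$ and differentiating gives
\[
R_t(x)=\min\{p_gp^e,\tau_tm(x)\}.
\]

\section{Tax risk and current investment}\label{sec:risk}

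\subsection{Arbitrary tax processes}
Let $\mathbb G\subset\mathbb F$ be a filtration satisfying the usual conditions. It is \emph{immersed} in $\mathbb F$ if $\E[\zeta|\G_T]=\E[\zeta|\G_t]$ for every $t$ and every bounded $\F_t$-measurable $\zeta$. Equivalently, every $\mathbb G$-martingale is an $\mathbb F$-martingale \cite{BY}. We call $\tau$ a \emph{mean-preserving increase in risk} of $\bar\tau$ if $\bar\tau$ is a $\mathbb G$-progressive tax for such a filtration and
\[
\bar\tau_t=\E[\tau_t\,|\,\G_t],\qquad t\le T.
\]
Immersion says that the added risk brings no advance news about the benchmark. For trivial $\mathbb G$, every tax is a mean-preserving increase in risk of its mean. One may also let $\mathbb G$ carry fuel prices or demand shocks that enter the effective tax.

Bars denote the optimal solution under $\bar\tau$. By immersion and Lemma~\ref{lem:foc}, it is the same in $\mathbb G$ and in $\mathbb F$.

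\begin{theorem}\label{thm:main}
Let output be fixed, let $\delta=0$ and let Assumption~\ref{ass:tol} hold. Let $\tau$ be a mean-preserving increase in risk of $\bar\tau$. The common initial capital may be $\G_0$-measurable with values in a compact subset of $[0,x^*)$.
\begin{enumerate}
\item[(i)] We have $\E[p_0|\G_0]\le\bar p_0$. In particular $\gamma_0\le\bar\gamma_0$ if $\F_0=\G_0$.
\item[(ii)] If $p_s\ge1$ almost surely for almost every $s\le t$, then
\[
\E[X_t|\G_t]\le\bar X_t\qquad\text{and}\qquad\E[c(X_t)|\G_t]\ge c(\bar X_t).
\]
\end{enumerate}
\end{theorem}

Taking expectations in \eqref{eq:p} does not prove this, because the covariance of $\tau_t$ and $m(X_t)$ can have either sign. We first pass to coordinates in which the tax enters additively, and we average there.

\begin{proof}
\emph{Step 1: change of coordinates.} Define
\[
N(x)=\int_0^x\frac{\ud y}{m(y)},\qquad\psi=N^{-1},\qquad n(z)=\frac1{m(\psi(z))},\qquad a(z)=-m'(\psi(z))>0.
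\]
Since $\psi'=m\circ\psi$, the function $\psi$ is increasing and concave, and
\[
n'=an=\frac1{\tol\circ\psi},\qquad\Big(\frac1a\Big)'=\frac{mm''}{(m')^2}\circ\psi=1+\tol'\circ\psi.
\]
So Assumption~\ref{ass:tol} says exactly that $n$ is convex and $1/a$ is concave. Consequently
\begin{equation}\label{eq:convex}
(z,v)\longmapsto a(z)v^2=\sup_{w\in\mathbb R}\{2wv-w^2/a(z)\}\quad\text{is jointly convex.}
\end{equation}
Put
\[
Z=N(X),\qquad U=\frac{p-1}{m(X)},\qquad V=\dot Z=\frac{U^+}{2\kappa}.
\]
These processes are bounded by Lemma~\ref{lem:foc}. By \eqref{eq:p}, $p$ has drift $rp-\tau m(X)$. Moreover, $n(Z)$ has derivative $a(Z)n(Z)V$, and $UV=2\kappa V^2$. The product rule shows that $U$ has drift
\begin{equation}\label{eq:U}
rU+rn(Z)-\tau+2\kappa a(Z)V^2,\qquad\text{with}\qquad U_T=-(1-h)n(Z_T).
\end{equation}

\emph{Step 2: averaging.} Let $z,u,v$ be the $\mathbb G$-optional projections of $Z,U,V$. By immersion, projection commutes with integration in time. Hence $z$ is absolutely continuous, and
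\begin{equation}\label{eq:v}
\dot z=v\ge u^+/(2\kappa).
\end{equation}
The projection of an $\mathbb F$-martingale is a $\mathbb G$-martingale. So the $\mathbb G$-drift $\mu$ of $u$ is the projection of the drift in \eqref{eq:U}. Jensen's inequality, \eqref{eq:convex} and \eqref{eq:v} give
\begin{equation}\label{eq:mu}
\mu\ \ge\ ru+rn(z)-\bar\tau+2\kappa a(z)v^2\ \ge\ ru+rn(z)-\bar\tau+a(z)vu.
\end{equation}
Likewise $u_T\le-(1-h)n(z_T)$.

\emph{Step 3: return to the original coordinates.} Set $x=\psi(z)$ and $\pi=1+m(x)u$. Then $x_0=\bar X_0$, $\pi_0=\E[p_0|\G_0]$ and $\pi_T\le h$. By \eqref{eq:v},
\[
\xi=\dot x-g(\pi)=m(x)\big(v-u^+/(2\kappa)\big)\ge0.
\]
The derivative of $m(x)$ is $-a(z)m(x)v$. By \eqref{eq:mu}, the drift of $\pi$ is therefore
\[
m(x)\big(\mu-a(z)vu\big)\ge r\pi-\bar\tau m(x).
\]
All processes are bounded, so $e^{-rt}\pi_t+\int_0^te^{-rs}\bar\tau_sm(x_s)\ud s$ is a $\mathbb G$-submartingale. We apply Lemma~\ref{lem:comparison} in the filtration $\mathbb G$, with $R=\bar\tau m$ and $(\bar x,\bar\pi)=(\bar X,\bar p)$. It gives $\pi_0\le\bar p_0$, which is (i).

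Under the hypothesis of (ii), $U\ge0$ and hence $\xi=0$ almost everywhere on $[0,t]$. The lemma then gives $x_t\le\bar X_t$. Since $\psi$ is concave, $\E[X_t|\G_t]\le x_t$. The claim on emissions follows because $c$ is convex and nonincreasing.
\end{proof}

\begin{corollary}\label{cor:ce}
Let output be fixed, let $\delta=0$ and let Assumption~\ref{ass:tol} hold. For every tax and every $t$, the optimal rate $\gamma_t$ is at most the rate that the producer would choose with capital $X_t$ if the tax were certain to follow the forecast $(\E[\tau_s|\F_t])_{s\ge t}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} on $[t,T]$ with $\G_s=\F_t$ for all $s\ge t$.
\end{proof}

\subsubsection*{Comments.}
Part (i) allows the irreversibility constraint to bind in any pattern. Part (ii) shows that risk can raise expected capital only through states in which the producer has stopped investing. Its hypothesis holds for all taxes and all dates if $r=0$ and $h=1$. In general it can be checked from the data. Let $X^{\max}$ be the optimal path under the constant tax $\|\tau\|_\infty$. Corollary~\ref{cor:mono} gives
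\[
p_s\ge\int_s^Te^{-r(t'-s)}\,\E[\tau_{t'}|\F_s]\,m(X^{\max}_{t'})\ud t'.
\]

\subsection{Limits of the result}
The next proposition shows that we can drop neither the monotonicity of $\tol$ nor the condition $\delta=0$. Its proof is given in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Let output be fixed, $r=h=0$ and $\kappa=1/2$. Suppose that either
\begin{enumerate}
\item[(a)] $\delta=0$ and $\tol'(x_0)>0$, or
\item[(b)] $\delta>0$ and $\tol$ is nonincreasing.
\end{enumerate}
Then there are a horizon $T$ and a tax with two equally likely paths, with $\F_0$ trivial, for which $\gamma_0$ is strictly larger than under the mean tax.
\end{proposition}

Hence, for $\delta=0$ and concave tolerance, risk lowers current investment for all parameters and all taxes if and only if $m$ is log-concave.

\subsection{Depreciation and persistent taxes}
With depreciation we have to restrict the tax. As in \cite{CFK}, let
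\begin{equation}\label{eq:chain}
\ud\tau_t=\int\Gamma(\tau_{t-},\zeta)\,\mathcal N(\ud t,\ud\zeta),
\end{equation}
where $\mathcal N$ is a homogeneous Poisson random measure of finite intensity that generates $\mathbb F$, and $\tau_0$ is deterministic. We call $\tau$ a \emph{monotone chain} if it has finitely many states and $\theta\mapsto\theta+\Gamma(\theta,\zeta)$ is nondecreasing for each $\zeta$. Every two-state chain is of this form, with two marks that reset the tax to the low and the high state.

\begin{theorem}\label{thm:markov}
Let $\delta\ge0$ and $R_t(x)=\Phi(\tau_tm(x))$, where $\Phi$ is continuous, concave and nondecreasing with $\Phi(0)=0$. Let $x^*<\infty$, let $m$ be concave on $[0,x^*]$, let $\tau$ be a monotone chain, and put $\bar\tau_t=\E\tau_t$. Then $\gamma_0\le\bar\gamma_0$. If $p_s\ge1$ almost surely for almost every $s\le t$, then also $\E X_t\le\bar X_t$.
\end{theorem}

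This covers the filter technology with fixed output, and the two technologies of Section~\ref{sec:two} with fixed or optimal output.

\begin{proof}
Apply Lemma~\ref{lem:comparison} to $(X,p)$ and the constant pair $(x^*,1+2\kappa\delta x^*)$. This gives $X\le x^*$.

Next we show that
\begin{equation}\label{eq:cov}
\E[\tau_tm(X_t)]\le\bar\tau_t\,\E m(X_t).
\end{equation}
Let $\mathsf p(t,x,\theta)$ be the initial shadow price of the problem started at time $t$ with capital $x$ and tax $\theta$. It is the $x$-derivative of the value function, which is continuous, and concave and differentiable in $x$. So $\mathsf p$ is Borel and continuous in $x$. Solutions of \eqref{eq:chain} driven by the same $\mathcal N$ stay ordered. By Corollary~\ref{cor:mono}, $\mathsf p$ is therefore nondecreasing in $\theta$ and nonincreasing in $x$. The Markov property and the uniqueness in Lemma~\ref{lem:foc} give
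\[
\dot X_s=g(\mathsf p(s,X_s,\tau_s))-\delta X_s.
\]
The right side is continuous and nonincreasing in $X_s$, and nondecreasing in $\tau_s$. So the equation has a unique solution for each measurable input path, and this solution is nondecreasing in the input. It changes by $O(\varepsilon)$ if the input is altered on a set of measure $\varepsilon$.

Let $X^k$ be the solution for the input $\tau_{\lfloor ks\rfloor/k}$. Then $X_t^k\to X_t$ almost surely. The transition kernels of $\tau$ are stochastically monotone. Using successive quantile transforms, we can thus realize $\tau_t$ and $X_t^k$ as nondecreasing functions of finitely many independent uniform variables. By Harris' inequality \cite{Harris}, bounded nondecreasing functions of independent real variables have nonnegative covariance. Applying it to $\tau_t$ and $-m(X_t^k)$ and letting $k\to\infty$ gives \eqref{eq:cov}.

Now put $x_t=\E X_t$ and $\pi_t=\E p_t$. By \eqref{eq:cov} and concavity, $\E R_t(X_t)\le\Phi(\bar\tau_tm(x_t))$. Hence $e^{-\rho t}\pi_t+\int_0^te^{-\rho s}\Phi(\bar\tau_sm(x_s))\ud s$ is nondecreasing. Moreover $\xi_t=\E g(p_t)-g(\E p_t)\ge0$, with equality if $p_t\ge1$ almost surely. Both claims follow from Lemma~\ref{lem:comparison}.
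\end{proof}

\section{Tax uncertainty}\label{sec:game}

We turn to the game of \cite[Section 5]{CFK}, with fixed output and $\delta\ge0$. An opponent chooses a tax in a bounded deterministic band $0\le\tau^{\min}(t)\le\bar\tau(t)\le\tau^{\max}(t)$ in order to minimize \eqref{eq:J} with
\[
\Pi_t(x)=-\tau_t\big(c(x)-\nu_0\big)+\nu_1(\tau_t-\bar\tau(t))^2.
\]
Here $\nu_0\ge0$ is a rebate, and a smaller $\nu_1>0$ means more uncertainty. An equilibrium is a saddle point of this payoff.

\begin{proposition}\label{prop:game}
\begin{enumerate}
\item[(i)] The game has an equilibrium, and the equilibrium strategy $\hat\gamma$ of the producer is unique. The capital $\hat X_t$ at each date and the rate $\hat\gamma_0$ are nonincreasing in $\nu_0$. If $\nu_0=0$, they are nondecreasing in $1/\nu_1$ and in $\tau^{\max}$, and $\hat X\ge\bar X$ and $\hat\gamma_0\ge\bar\gamma_0$.
\item[(ii)] If the opponent is restricted to taxes with $\E\tau_t=\bar\tau(t)$, the unique equilibrium strategy of the producer is $\bar\gamma$. This also holds for $\nu_1=0$.
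\end{enumerate}
\end{proposition}

\begin{proof}
(i) The opponent's pointwise best reply $\hat\tau(t,x)$ is the projection of $\bar\tau(t)+(c(x)-\nu_0)/(2\nu_1)$ onto the band. The function $\hat R_t(x)=\hat\tau(t,x)m(x)$ is an admissible marginal profit. Let $\hat\gamma$ be optimal for it. By Lemma~\ref{lem:foc}, $\hat\gamma$ is also the best reply to the deterministic tax $\hat\tau(t,\hat X_t)$, so the two form an equilibrium. Saddle points are interchangeable and the producer's best reply is unique, so $\hat\gamma$ is unique. The comparisons hold for $\hat R$ by inspection, and they carry over by Corollary~\ref{cor:mono}.

(ii) Against the deterministic strategy $\bar\gamma$, the expected tax bill depends only on the mean of the tax, and the penalty is smallest at $\bar\tau$. So $(\bar\gamma,\bar\tau)$ is an equilibrium. Uniqueness follows as before.
\end{proof}

Suppose that $\delta=0$, that Assumption~\ref{ass:tol} holds, that there is no rebate and that $\F_0$ is trivial. For every tax with mean $\bar\tau$ we then have
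\[
\gamma_0\le\bar\gamma_0\le\hat\gamma_0.
\]
The two inequalities have different causes. The first is an effect of dispersion. The second arises because the worst-case tax is higher than $\bar\tau$, as observed in \cite{CFK}, and by part (ii) this is its only cause.

\section{Cumulative emissions for the filter technology}\label{sec:emissions}

\subsection{The criterion}
In this section we consider the filter technology of Section~\ref{sec:filter} with $r=\delta=h=0$ and a constant benchmark $\bar\tau>0$. Since $h=0$, the irreversibility constraint binds near $T$ under every tax. We call $\bar\tau$ \emph{risk-proof} if it minimizes $\E\int_0^Tc(X_t)\ud t$ among all taxes, on any filtered probability space, with $\E\tau_t=\bar\tau$ for all $t$. No common upper bound is imposed on these taxes.

Put $\omega=\sqrt{\beta\bar\tau/(2\kappa)}$. If $\beta\bar\tau(x^*-x_0)T\le1$, the benchmark producer never invests, and we set $t^*=0$. Otherwise she invests until the time $t^*\in(0,T)$ given by
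\begin{equation}\label{eq:tstar}
\cosh(\omega t^*)=\beta\bar\tau(x^*-x_0)(T-t^*).
\end{equation}
Let $\vartheta=\omega t^*$, $\ell=\omega(T-t^*)$ and $S=\vartheta+\ell$. We will see that the benchmark eventually removes the share $\tanh^2\vartheta$ of the initial emission rate. For $\vartheta>0$ define
\[
\lambda=\frac{\ell+\vartheta/2}{\ell+\coth\vartheta},\qquad M=\tfrac14\sinh2\vartheta+\lambda\coth\vartheta.
\]

\begin{theorem}\label{thm:emissions}
For the filter technology with $r=\delta=h=0$, the constant tax $\bar\tau$ is risk-proof if and only if
\begin{gather}
\vartheta\tanh\vartheta\ge2\qquad\text{and}\label{eq:A}\\
M\Big(1+\log\frac{S\cosh^2\vartheta}M\Big)\ge\tfrac38\sinh2\vartheta+\tfrac14\vartheta+\ell+\lambda(\vartheta+2\ell).\label{eq:B}
\end{gather}
If it is not risk-proof, a lottery at time $0$ between two deterministic paths has the same mean and strictly lower expected emissions. If $t^*\ge T/3$, then \eqref{eq:A} implies \eqref{eq:B}. Both conditions hold for all sufficiently large $\bar\tau$.
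\end{theorem}

The root of $\vartheta\tanh\vartheta=2$ is $2.0653\ldots$, and the corresponding share is $\tanh^2\vartheta=0.9377\ldots$ This threshold does not depend on the transaction costs, the horizon or the scale of the technology.

\subsection{Proof of Theorem~\ref{thm:emissions}}
If $t^*=0$, a lottery between zero and a large constant tax induces investment with positive probability, so $\bar\tau$ is not risk-proof. From now on let $t^*>0$.

\emph{Step 1: normalization.} We measure time in units of $1/\omega$ and taxes in units of $\bar\tau$. Let $Y$ be the gap $x^*-X$ in units of $y_*=(x^*-x_0)/\cosh\vartheta$, and measure $p$ in units of $2\kappa\omega y_*$. By \eqref{eq:tstar} the last unit equals $1/\ell$. The optimality system becomes
\[
\dot Y=-(p-\ell)^+,\qquad Y_0=\cosh\vartheta,\qquad p_t=\E\Big[\int_t^S\tau_sY_s\ud s\,\Big|\,\F_t\Big],
\]
and cumulative emissions are proportional to $\int_0^S\frac12Y^2\ud t$. Put $V=-\dot Y/Y$. For $\tau\equiv1$ the solution is
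\[
\bar Y_t=\cosh((\vartheta-t)^+),\qquad\bar V_t=\tanh((\vartheta-t)^+),
\]
with $\bar p_t=\ell+\sinh(\vartheta-t)$ for $t\le\vartheta$ and $\bar p_t=S-t$ afterwards. In particular $\bar Y_S^2/Y_0^2=1-\tanh^2\vartheta$.

\emph{Step 2: elimination of the tax.} Define
\begin{equation}\label{eq:Lambda}
\Lambda_t=\cosh(\vartheta-t)\Big(\frac t2\sinh(\vartheta-t)+\lambda\frac{\sinh t}{\sinh\vartheta}\Big)\quad\text{for }t\le\vartheta,
\end{equation}
and $\Lambda_t=\lambda$ for $t\ge\vartheta$. Differentiating $\Lambda/\bar Y^2$ and using the definition of $\lambda$, one finds that
\[
\chi_t:=\dot\Lambda_t+2\Lambda_t\bar V_t-\int_t^S\bar Y_s^2\ud s+\ell\lambda=
\begin{cases}0,&t<\vartheta,\\ \ell(\lambda-1)+t-\vartheta,&t>\vartheta.\end{cases}
\]
In particular
\[
\dot\Lambda_0=M=\int_0^S\bar Y^2\ud t-\ell\lambda,\qquad\dot\Lambda_{\vartheta-}=\ell(1-\lambda).
\]
Note that \eqref{eq:A} is equivalent to $\lambda\ge1$.

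For any tax, $P=p/Y$ has drift $PV-\tau$, and $\Lambda_0=P_S=0$. Hence
\[
\E\int_0^S\Lambda\tau\ud t=\E\int_0^S(\dot\Lambda P+\Lambda PV)\ud t.
\]
Put $G=(\ell-p)^+/Y$. Then $P=V+\ell/Y-G$ and $PV=V^2+\ell V/Y$, and $V/Y$ is the derivative of $1/Y$. It follows that
\begin{equation}\label{eq:H}
\E\int_0^S\big(\tfrac12Y^2+\Lambda\tau\big)\ud t=\E H,\qquad H:=K(Y)-\int_0^S\dot\Lambda G\ud t,
\end{equation}
where
\[
K(Y)=\int_0^S\big(\tfrac12Y^2+\dot\Lambda V+\Lambda V^2\big)\ud t+\frac{\ell\lambda}{Y_S}.
\]
For the benchmark $\dot\Lambda G=0$, so its value of $H$ is $\bar H=K(\bar Y)=\int_0^S(\frac12\bar Y^2+\Lambda)\ud t$. Direct integration shows that $2\bar H$ is the right side of \eqref{eq:B}. By \eqref{eq:H}, a tax with mean $1$ changes expected emissions by exactly $\E H-\bar H$.

\emph{Step 3: expansion of $K$.} Consider the nonnegative functions
\[
b(y,\bar y)=\tfrac12(y^2-\bar y^2)+\bar y^2\log(\bar y/y),\qquad b_0(y)=1/y-1+\log y.
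\]
We have $\log(\bar Y_t/Y_t)=\int_0^t(V-\bar V)\ud s$ and $\bar Y_S=1$. Fubini's theorem gives
\begin{equation}\label{eq:K}
K(Y)-K(\bar Y)=\int_0^S\big(b(Y,\bar Y)+\Lambda(V-\bar V)^2+\chi V\big)\ud t+\ell\lambda\,b_0(Y_S).
\end{equation}
For $y>0$ put
\[
\phi_t(y)=b(y,\bar Y_t)+\Lambda_t\bar V_t^2,\qquad\mathcal L(y)=\int_0^S\phi_t(y)\ud t+\ell\lambda\,b_0(y).
\]
We repeat the computation for the constant path $y$, for which $\log(\bar Y_t/y)=\log(Y_0/y)-\int_0^t\bar V\ud s$. The result is
\begin{equation}\label{eq:Psi}
\mathcal L(y)-\frac{\ell\lambda}y=\tfrac12Sy^2+M\log\frac{Y_0}y-\bar H=:\Psi(y).
\end{equation}
The function $\Psi$ is minimal at $y=\sqrt{M/S}<Y_0$. Condition \eqref{eq:B} says precisely that $\Psi\ge0$.

We need the following elementary estimates, which are proved in Appendix~\ref{app:estimates}. Part (c) gives the last two claims of the theorem.

\begin{lemma}\label{lem:estimates}
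Suppose that \eqref{eq:A} holds. Then
\begin{enumerate}
\item[(a)] $\Lambda_t\ge\lambda\min\{4t,1\}$ for all $t$;
\item[(b)] $\int_0^\theta\phi_t(y)\ud t\le4\theta\int_0^S\phi_t(y)\ud t$ for all $\theta\le1/4$ and $y>0$;
\item[(c)] \eqref{eq:B} holds if $\ell\le2\vartheta$.
\end{enumerate}
Moreover, \eqref{eq:A} and \eqref{eq:B} hold for all sufficiently large $\bar\tau$.
\end{lemma}

\emph{Step 4: sufficiency.} Assume \eqref{eq:A} and \eqref{eq:B}, and consider any tax. The process $p$ is a nonnegative supermartingale, so $(\ell-p)^+$ is a submartingale. Since $1/Y$ is nondecreasing, $t\mapsto\E G_t$ is nondecreasing. The function $\Lambda_t-\lambda\min\{4t,1\}$ is nonnegative and vanishes at $0$ and $S$. Partial integration therefore gives
\[
\E\int_0^S\dot\Lambda G\ud t\le4\lambda\int_0^{1/4}\E G_t\ud t.
\]
Let $\theta=\inf\{t:Y_t=Y_S\}$ be the last time of investment. It need not be a stopping time. If $\theta>t$, then $p$ exceeds $\ell$ at some time after $t$. The maximal inequality for nonnegative supermartingales gives $\ell\,\mathbb P(\theta>t|\F_t)\le p_t$. Hence $(\ell-p_t)^+\le\ell\,\mathbb P(\theta\le t|\F_t)$, and so $\E G_t\le\ell\,\E[1_{\{\theta\le t\}}/Y_S]$. We obtain
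\begin{equation}\label{eq:gain}
\E\int_0^S\dot\Lambda G\ud t\le\ell\lambda\,\E\big[(1-4\theta)^+/Y_S\big].
\end{equation}
On the other hand, $\lambda\ge1$ implies that all terms in \eqref{eq:K} are nonnegative. After $\theta$ we have $Y=Y_S$ and $V=0$. If $\theta\le1/4$, Lemma~\ref{lem:estimates}(b) and $\Psi\ge0$ thus give
\[
K(Y)-K(\bar Y)\ge\mathcal L(Y_S)-\int_0^\theta\phi_t(Y_S)\ud t\ge(1-4\theta)\mathcal L(Y_S)\ge(1-4\theta)\frac{\ell\lambda}{Y_S}.
\]
Together with \eqref{eq:gain} this shows that $\E H\ge\bar H$.

\emph{Step 5: necessity.} It suffices to find a deterministic tax $\tau'$ with $H(\tau')<\bar H$. Indeed, consider the lottery that gives $\tau'$ with probability $\varepsilon$ and $\tau^\varepsilon=(1-\varepsilon\tau')/(1-\varepsilon)$ otherwise. It has mean $1$, and it changes expected emissions by
\[
\varepsilon\big(H(\tau')-\bar H\big)+(1-\varepsilon)\big(H(\tau^\varepsilon)-\bar H\big).
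\]
By Corollary~\ref{cor:mono}(ii), the solution for $\tau^\varepsilon$ is uniformly within $O(\varepsilon)$ of the benchmark. The slope of $\bar p$ is at most $-1$. So $\chi V$ and $\dot\Lambda G$ are $O(\varepsilon)$ and vanish outside an $O(\varepsilon)$-neighbourhood of $\vartheta$. By \eqref{eq:K}, $H(\tau^\varepsilon)-\bar H=O(\varepsilon^2)$. The change in emissions is therefore negative for small $\varepsilon$.

Now let $p$ be a nonincreasing Lipschitz path with $p_S=0$ such that $Y=Y_0-\int_0^\cdot(p-\ell)^+\ud t$ stays positive. By Lemma~\ref{lem:foc} it is the shadow price for the tax $-\dot p/Y$. Approximating from below and using dominated convergence in $H$, we may use any bounded nonincreasing $p\ge0$ for which $Y$ stays positive.

Suppose that \eqref{eq:A} fails, so that $\lambda<1$. Take $p=\bar p\,1_{[0,\vartheta-\eta]}$. Then $K(Y)-K(\bar Y)=O(\eta^3)$ by \eqref{eq:K}, whereas
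\[
\int_0^S\dot\Lambda G\ud t=\ell(\lambda-\Lambda_{\vartheta-\eta})/Y_S=\ell^2(1-\lambda)\eta+o(\eta).
\]
So $H<\bar H$ for small $\eta$.

Suppose that \eqref{eq:B} fails, and choose $y<Y_0$ with $\Psi(y)<0$. On $[0,\eta]$ put
\[
V_t=\frac k{t+\eta^2},\qquad k=\frac{\log(Y_0/y)}{\log(1+1/\eta)},\qquad p=\ell+VY,
\]
and put $p=0$ afterwards. Then $p$ is nonincreasing and $Y_\eta=y$. Since $\Lambda_t=O(t)$, we have $\int_0^\eta\Lambda V^2\ud t=O(k)$. As $\eta\to0$,
\[
H=\int_0^S\tfrac12Y^2\ud t+\int_0^\eta(\dot\Lambda V+\Lambda V^2)\ud t+\frac{\ell\Lambda_\eta}y\ \longrightarrow\ \bar H+\Psi(y)<\bar H.
\]
This completes the proof. \qed

\subsubsection*{Comments.}
Step 5 shows that $\Lambda_t$ is the marginal effect of the tax at time $t$ on benchmark emissions. Both improving lotteries attach a small probability to a policy that is repealed early. The theorem gives the sign of the gain, which may be small. It is consistent with the experiments in \cite{CFK}, which concern particular Markov chains.

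\section{Conclusion}\label{sec:conclusion}

For a producer with fixed output, durable capital and a nonincreasing concave tolerance, tax risk lowers current investment whatever its distribution. With depreciation, the comparison with the mean tax holds for monotone chains and concave marginal abatement. These results do not extend automatically to cumulative emissions. In the undiscounted filter model of Section~\ref{sec:emissions}, a constant tax is the best policy with its mean only if it achieves almost full abatement.

Several cases remain open. We have not treated exogenous noise in the capital stock, nor the filter technology with optimal output. We do not know how far the concavity of the tolerance can be relaxed. We have also not determined how the threshold of Theorem~\ref{thm:emissions} changes with discounting or depreciation.

\appendix

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

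Let $T=L+1$ and $\eta>0$. Put $p_t^0=1+\eta(L-t)$ on $[0,L]$ and $p_t^0=T-t$ on $[L,T]$. Let $X^0$ be the capital generated by $g(p^0)$, with $\eta$ so small that $X^0<x^*$. Take a smooth function $w$ with compact support in $(0,L)\cup(L,T)$, and let $\dot u=w1_{[0,L]}-\delta u$ with $u_0=0$.

For small $\varepsilon$, the paths $p^\pm=p^0\pm\varepsilon w$ are decreasing and generate the capital $X^\pm=X^0\pm\varepsilon u$. By Lemma~\ref{lem:foc} they are optimal for the taxes
\[
\tau^\pm=(\delta p^\pm-\dot p^\pm)/m(X^\pm)>0.
\]
Define $\tau^0$ in the same way. The two solutions coincide near $t=0$. A fair coin that selects $\tau^\pm$ can therefore be tossed at a small positive time, and the initial shadow price is then $p_0^0>1$. We have to show that $\bar p_0<p_0^0$ for $\bar\tau=(\tau^++\tau^-)/2$.

Let $A=1/\tol$, so that $m(1/m)'=A$ and $m(1/m)''=A^2(1-\tol')$. Taylor's formula gives $(\bar\tau-\tau^0)m(X^0)=\varepsilon^2\varphi+o(\varepsilon^2)$ uniformly in $t$, where
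\[
\varphi=(\delta w-\dot w)uA+\tfrac12(\delta p^0-\dot p^0)u^2A^2(1-\tol').
\]
Here $A$ and $\tol'$ are evaluated at $X^0$. The differences $\Delta X=\bar X-X^0$ and $\Delta p=\bar p-p^0$ satisfy
\[
\Delta\dot X=k_1\Delta p-\delta\Delta X,\qquad\Delta\dot p=\delta\Delta p+k_2\Delta X-(\bar\tau-\tau^0)m(\bar X),
\]
where $k_1,k_2\ge0$ are difference quotients of $g$ and of $-\tau^0m$. By Corollary~\ref{cor:mono}(ii), they converge boundedly and almost everywhere to $1_{[0,L]}$ and $(\delta p^0-\dot p^0)A$ as $\varepsilon\to0$. Let $(j_1,j_2)$ solve
\[
j_1'=k_1j_2-\delta j_1,\qquad j_2'=\delta j_2+k_2j_1,\qquad j_1(T)=1,\quad j_2(T)=0.
\]
Then $j_1>0\ge j_2$. Integrating the derivative of $j_1\Delta p-j_2\Delta X$ gives
\[
j_1(0)\Delta p_0=\int_0^Tj_1\,(\bar\tau-\tau^0)m(\bar X)\ud t.
\]
So it suffices to make $Q=\int_0^Tj\varphi\ud t$ negative, where $j$ is the limit of $j_1$ as $\varepsilon\to0$.

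(a) Let $w$ be supported in $(0,L)$ with $\int w\ud t=1$, and write $A_0=A(x_0)$. As $\eta\to0$ we have $X^0\to x_0$ and $j\to1+A_0(L-t)^+$. Partial integration gives
\[
Q\longrightarrow A_0\int_0^L\big(1+A_0(L-t)\big)w^2\ud t-\tfrac12A_0^2\,\tol'(x_0).
\]
The infimum of the integral over such $w$ is $A_0/\log(1+A_0L)$. It is approached by taking $w$ nearly proportional to $1/(1+A_0(L-t))$. So the limit can be made negative once $\tol'(x_0)\log(1+A_0L)>2$. We then fix a small $\eta$, and finally a small $\varepsilon$.

(b) Fix $L$, $\eta$ and the restriction of $w$ to $(0,L)$ so that $u_L>0$. The restriction of $w$ to $(L,T)$ does not affect $u$ or $j$. On that interval $j$, $u$ and $X^0$ all decay at the rate $\delta$. So this restriction enters $Q$ only through
\[
\int_L^TjuA\,(\delta w-\dot w)\ud t=-\delta\int_L^Twju\,(A+X^0A')\ud t.
\]
Since $A>0$ and $A'\ge0$, a large nonnegative $w$ on $(L,T)$ makes $Q$ negative. \qed

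\section{Proof of Lemma~\ref{lem:estimates}}\label{app:estimates}

By \eqref{eq:A} we have $\vartheta>2$ and $1\le\lambda\le\frac\vartheta2\tanh\vartheta$. Write $s=\vartheta-t$.

(a) The claim is clear for $t\ge\vartheta$. For $t<\vartheta$, insert the upper bound for $\lambda$ and the identity $\sinh t/\sinh\vartheta=\cosh s-\coth\vartheta\sinh s$ in \eqref{eq:Lambda}. This gives
\[
\frac{\Lambda_t}\lambda\ge\cosh^2s\,\Big(1-\frac{s\tanh s}{\vartheta\tanh\vartheta}\Big).
\]
For $t\le1/4$ the right side is at least $t\cosh^2(\vartheta-\frac14)/\vartheta\ge4t$, because $\cosh^2(7/4)>8$. For $t\ge1/4$ it is at least $1$, since this is equivalent to $s\coth s\le\vartheta\tanh\vartheta$, and
\[
s\coth s\le(\vartheta-\tfrac14)\coth(\vartheta-\tfrac14)\le\vartheta-\tfrac14+0.11<\vartheta-0.08\le\vartheta\tanh\vartheta.
\]

(b) Put
\[
F_t=\Lambda_t\bar V_t^2=\frac t2\sinh^2s\tanh s+\frac\lambda{\sinh\vartheta}\sinh t\sinh s\tanh s.
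\]
On $(0,1/4]$ each summand has logarithmic derivative at least $4-3\coth(7/4)>0$. Hence
\begin{equation}\label{eq:F1}
\frac1\theta\int_0^\theta F\ud t\le4\int_0^{1/4}F\ud t.
\end{equation}
For $t\le1$ we have $\sinh t/\sinh\vartheta\ge2te^{-\vartheta}\ge\frac t2e^{-s}$, so $\Lambda_t\ge\frac t2\bar Y_t^2$. Also $\bar Y_t\ge Y_0e^{-t}$ and $\bar V_t\ge\tanh1$. Therefore
\begin{equation}\label{eq:F2}
4\int_{1/4}^1F\ud t\ge2\tanh^2(1)\,Y_0^2\int_{1/4}^1te^{-2t}\ud t>0.14\,Y_0^2.
\end{equation}

Next put $\alpha_t=\bar Y_t^2/Y_0^2\in[e^{-2t},1]$. Then $b(y,\bar Y_t)=\frac12Y_0^2f(\alpha_t)$ for the nonnegative convex function
\[
f(\alpha)=\alpha\log(\alpha/w)-\alpha+w,\qquad w=y^2/Y_0^2.
\]
Let $\mu=2\int_0^{1/2}\alpha_t\ud t\in[1-e^{-1},1]$. Jensen's inequality gives $2f(\mu)\le4\int_0^{1/2}f(\alpha_t)\ud t$.

For $t\le1/4$ write $\alpha_t=\mu(1+\varepsilon)$. Since $\alpha_t\in[e^{-1/2},1]$, we have $|\varepsilon|\le0.6$ and $\mu\varepsilon^2\le0.22$. Adding the nonnegative number $f(\mu(1-\varepsilon))$ eliminates $w$, and we get
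\[
f(\alpha_t)-2f(\mu)\le\mu\big[(1+\varepsilon)\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon)\big]\le1.2\,\mu\varepsilon^2<0.28.
\]
Thus
\[
b(y,\bar Y_t)\le4\int_0^{1/2}b(y,\bar Y_{t'})\ud t'+0.14\,Y_0^2,\qquad t\le1/4.
\]
Averaging over $[0,\theta]$ and using \eqref{eq:F1} and \eqref{eq:F2} proves (b).

(c) Put $\Sigma=\frac12\sinh2\vartheta>13.6$. We have $M\ge\Sigma/2+1$ and $Y_0^2\ge1.8(\Sigma/2+1)$. The left side of \eqref{eq:B} is increasing in $M\in(0,SY_0^2]$. On the right side we use $\lambda\vartheta\le\vartheta^2/2$ and $\lambda\ell\le\ell+\vartheta/2-1$. So \eqref{eq:B} follows from
\begin{equation}\label{eq:suff}
\big(\tfrac12\Sigma+1\big)\big(1+\log(1.8(\vartheta+\ell))\big)\ge\tfrac34\Sigma+\tfrac12\vartheta^2+\tfrac54\vartheta+3\ell-2.
\end{equation}
By concavity in $\ell$ it suffices to check $\ell=0$ and $\ell=2\vartheta$. The second factor is then at least $2.28$ and $3.37$, respectively. It remains to verify
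\[
0.39\,\Sigma+4.28\ge\tfrac12\vartheta^2+\tfrac54\vartheta,\qquad0.93\,\Sigma+5.37\ge\tfrac12\vartheta^2+\tfrac{29}4\vartheta.
\]
Both hold at $\vartheta=2$, and for $\vartheta\ge2$ the left sides have the larger derivatives.

Finally, \eqref{eq:tstar} reads $\cosh\vartheta=2\kappa\omega(x^*-x_0)\ell$, with $\vartheta+\ell=\omega T$. As $\bar\tau\to\infty$ this forces $\vartheta\to\infty$ and $\ell=o(\Sigma)$. So \eqref{eq:A} and \eqref{eq:suff} hold for all large $\bar\tau$. \qed

\end{document}
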